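\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\closu}{cl}
\DeclareMathOperator{\hprox}{Prox}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

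\title{\textsf{Roots of the identity operator and oracle complexity:\\
sharp bounds for gap vectors and phantom cycles}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke and Wang, extending a lemma of Simons, associated a gap vector $d$ and a
phantom cycle $e$ with a closed convex function $f$ and a linear isometry $R$
satisfying $R^m=\Id$. We determine how effective their existence result can be made.
Suppose that $m\geq2$, that there is a classical cycle of norm at most one, and that
the dimension is unrestricted. Up to absolute constants, the worst-case cost of
finding $d$ within a small $\varepsilon$ is $1/\varepsilon$ proximal steps and
$\min\{1/\varepsilon^2,m/\varepsilon\}$ applications of $R$. For $e$ the costs are
$m/\varepsilon$ and $m^2/\varepsilon$. The lower bounds hold for randomized methods,
and already for indicator functions of affine subspaces. The same construction shows
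that, for $m$ convex sets with a cycle in a given ball, averaging the steps of cyclic
projections is an order-optimal deterministic way to find $d$ during the first $m$
sweeps.
\end{abstract}

\section{Introduction}

In \cite{BW}, Bauschke and Wang show that, under a mild qualification condition, a
convex function and an isometric $m$th root of the identity determine a unique pair
$(e,d)$ which describes all classical and phantom cycles. This extends the lemma behind
Simons's proof \cite{simons} of the geometry conjecture, first settled in \cite{ABRW};
see also \cite{ABW,touching}. The pair is obtained from Minty's theorem on a subspace,
and the argument does not say how much work is needed to find it.

\emph{Contributions.}
We determine this amount of work, including its dependence on the order $m\geq2$.
Suppose that a classical cycle of norm at most $D$ exists and that $\varepsilon$ is
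below an absolute constant. In the worst case over all dimensions, the following
numbers of calls are necessary and sufficient for an error of $\varepsilon D$, up to
absolute constants (Corollary~\ref{c:table}):
\begin{equation}\label{e:table}
\begin{array}{l|c|c}
 & \text{calls to }\hprox_{\gamma f} & \text{calls to }R,\ R^*\\ \hline
\text{gap vector } d & 1/\varepsilon & \min\{1/\varepsilon^{2},\,m/\varepsilon\}\\
\text{phantom cycle } e & m/\varepsilon & m^{2}/\varepsilon
\end{array}
\end{equation}
Our main result is the lower bound, Theorem~\ref{t:lower}. It allows randomization and
makes no span assumption. Although $m-1$ applications of $R$ suffice to evaluate any
polynomial in $R$ at a vector, the hypothesis $R^m=\Id$ turns out to improve the
worst-case rate for $d$ only after about $m^2$ applications. A single iteration attains
both entries in each row of \eqref{e:table}, and it still converges in norm when there
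are only phantom cycles. Finally, for deterministic methods that project onto one of
$m$ sets at a time, we find the optimal errors after $km$ projections
(Theorem~\ref{t:sets}).

\emph{Notation and terminology.}
We follow \cite{BC,BW}. Throughout, $X$ and $H$ are real Hilbert spaces,
$\NN=\{1,2,\ldots\}$, and $m\geq2$. A \emph{Euclidean space} is a finite-dimensional
real Hilbert space. We write $\Gamma_0(X)$ for the proper lower semicontinuous convex
functions on $X$, $f^*$ for the Fenchel conjugate, $\Box$ for infimal convolution,
$\closu$ for the lower semicontinuous convex hull, and
$\hprox_f=(\Id+\partial f)^{-1}$. A nonempty closed convex set $C$ has indicator
function $\iota_C$ and projector $P_C$. The space $H^m$ carries the norm
$(\sum_i\|x_i\|^2)^{1/2}$, and its \emph{right shift} is
$(x_1,\ldots,x_m)\mapsto(x_m,x_1,\ldots,x_{m-1})$.

\emph{Background and motivation.}
A \emph{classical cycle} of $f\in\Gamma_0(X)$ and $R$ is a solution of
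\begin{equation}\label{e:cycle}
z=\hprox_fRz,\qquad\text{that is,}\qquad Rz-z\in\partial f(z).
\end{equation}
For the right shift and $f=\iota_{C_1\times\cdots\times C_m}$ this reads
$z_i=P_{C_i}z_{i-1}$, with $z_0=z_m$. The gap vector then lists the steps
$z_{i-1}-z_i$ of a limit cycle of cyclic projections. When $m\geq3$ these cycles have no
variational characterization \cite{BCC}.

The computation of gap vectors is discussed in \cite{ABRW,ABW}, and two upper bounds
follow from existing theory. Firm nonexpansiveness gives $O(1/\varepsilon^2)$ calls of
each kind. Since $(\Id-R)^{-1}$ is strongly monotone, one may instead use the
accelerated splitting methods of Chambolle and Pock \cite{CP} and Davis and Yin
\cite{DY}; see also the fast Douglas--Rachford method of \cite{CJRA}. Together with the
resolvent formula of \cite{ABRW2}, this approach leads to $O(1/\varepsilon)$ proximal
steps and $O(m/\varepsilon)$ applications of $R$. Our iteration combines this known
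kind of acceleration with Lan's idea of sliding \cite{lan}.

On the other side, the lower bounds for linear equations, saddle point problems and
fixed point residuals in \cite{nem,OX,PR} involve no order $m$, while the sharp
estimates in \cite{RZ,YD} concern cyclic projections itself, on consistent linear
problems. We know of no earlier lower bound for $d$ or $e$ that applies to all methods
and grows with $m$.

Our construction borrows three ideas. Separating the even and odd links of a chain is
standard in distributed optimization \cite{AS,scaman}. Turning a vector with little
loss by many projections is a classical device; see, e.g., \cite{KM,evron}. The resulting
recursion is that of a persistent random walk, as in \cite{DHN}. The new point is that
links which almost \emph{exchange} two coordinates, instead of averaging them, support
a large gap vector on a small cycle. This produces the sharp dependence on $m$.

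\emph{Outline.}
Section~\ref{s:setting} recalls the pair $(e,d)$ and fixes the oracle model.
Section~\ref{s:upper} gives the upper bounds. The hard example is built in
Section~\ref{s:chain}, and Section~\ref{s:lower} derives the lower bounds from it.
Section~\ref{s:sets} treats projections onto individual sets.

\section{Cycles, gap vectors and methods}\label{s:setting}

Let $R\colon X\to X$ be a linear isometry with $R^m=\Id$, and set
\[
A=\frac1m\sum_{i=1}^mR^i,\qquad S=R-\Id,\qquad Q=\frac1m\sum_{i=1}^{m-1}iR^i,\qquad
Y=(\Fix R)^\perp .
\]
The triangle inequality gives $\|Q\|\leq(m-1)/2$. The next result collects
\cite[Fact~2.1, Theorem~2.4, Lemmas~3.1 and~3.2, Theorems~4.6 and~5.1]{BW}.

\begin{fact}[Simons; Bauschke--Wang]\label{f:BW}
We have $A=P_{\Fix R}$, $\ran S=Y$ and $QS=\Id-A$. If $f\in\Gamma_0(X)$ and
$Y\cap\dom f^*\neq\varnothing$, then the following hold:
\begin{enumerate}
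\item There is a unique pair $(e,d)\in Y\times Y$ such that $d=Se$, $e=Qd$ and
\begin{equation}\label{e:FY}
f^*(d)+\closu(f\Box\iota_{Y^\perp})(e)=\scal{e}{d}.
\end{equation}
\item The \emph{phantom cycles} of $f$, i.e., the classical cycles of
$\closu(f\Box\iota_{Y^\perp})$, form the set $e+\Fix R=S^{-1}d$. This set contains
every classical cycle of $f$.
\end{enumerate}
\end{fact}

If $z$ is a classical cycle, then $Sz\in Y\cap\dom f^*$ by \eqref{e:cycle}. Hence
Fact~\ref{f:BW} applies, and
\begin{equation}\label{e:classical}
d=Sz\in\partial f(z),\qquad e=z-Az,\qquad\|e\|\leq\|z\|.
\end{equation}

\begin{definition}\label{d:method}
For $D>0$, let $\mathcal P(X,m,D)$ be the set of pairs $(f,R)$, with $f\in\Gamma_0(X)$
and $R$ as above, that have a classical cycle of norm at most $D$. For $k,N\in\NN$, a
\emph{$(k,N)$-method} makes, in any order, at most $k$ calls
$(\gamma,x)\mapsto\hprox_{\gamma f}x$ with $\gamma>0$, and at most $N$ calls
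$x\mapsto(Rx,R^*x)$. It then returns a vector $\hat x\in X$. The method knows $X,m,D$.
Its queries and its output are arbitrary measurable functions of the earlier answers
and of a random seed independent of $(f,R)$.
\end{definition}

The budgets will enter our bounds through
\begin{equation}\label{e:tau}
\sigma=\max\{\sqrt N,\,N/m\}\qquad\text{and}\qquad\tau=\min\{k,\sigma\}.
\end{equation}

\section{An effective form of the extended Simons's lemma}\label{s:upper}

In this section $f\in\Gamma_0(X)$ and $Y\cap\dom f^*\neq\varnothing$. Start from
$w_1=y_1=0$. For $t\in\NN$ put
\[
x_t=\hprox_{tf}w_t,\qquad g_t=\frac{w_t-x_t}{t}\in\partial f(x_t),\qquad
v_t=x_t-tg_t,\qquad\Phi_t(y)=\frac{v_t+tRy}{t+1}.
\]
Define $\bar y_t$ and $y_{t+1}$ as follows.
\begin{itemize}
\item[(a)] If $2t+1<m$, then
$\bar y_t=\frac1{2t+1}\sum_{j=1}^{2t+1}\Phi_t^j(y_t)$ and $y_{t+1}=\Phi_t^{2t+1}(y_t)$.
\item[(b)] Otherwise $y_{t+1}=y_t$, and $\bar y_t$ is the fixed point of $\Phi_t$.
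Because $R^m=\Id$, it is given by
$\bar y_t=\frac{1-\alpha}{1-\alpha^m}\sum_{i=0}^{m-1}\alpha^iR^iv_t$, where
$\alpha=t/(t+1)$.
\end{itemize}
Finally, set
\[
w_{t+1}=v_t+\frac{2t+1}{t}(\bar y_t-v_t).
\]
With (b) alone, this is a Peaceman--Rachford iteration with step sizes $1,2,3,\ldots$.

\begin{lemma}\label{l:energy}
Let $z$ be a phantom cycle and set $\pi_t=\scal{x_t-z}{g_t-d}$. Then
\[
(\forall t\in\NN)\quad t^2\|g_t-d\|^2\leq2\|z\|^2-2t\pi_t-4\sum_{j<t}j\pi_j .
\]
\end{lemma}

\begin{proof}
Put
\[
\omega_t=w_t-z-td=(x_t-z)+t(g_t-d),\qquad
\zeta_t=v_t-z+td=(x_t-z)-t(g_t-d).
\]
Then
\begin{equation}\label{e:proxstep}
t^2\|g_t-d\|^2+2t\pi_t\leq\|\omega_t\|^2\qquad\text{and}\qquad
\|\zeta_t\|^2=\|\omega_t\|^2-4t\pi_t.
\end{equation}
Let $y\in X$, $y'=\Phi_t(y)$ and $s=(y'-v_t)/t$. We have $y'+s=Ry$ and $z+d=Rz$, so
$\|(y'-z)+(s-d)\|=\|y-z\|$. Moreover,
\[
\zeta_t=(y'-z)-t(s-d),\qquad\omega':=\zeta_t+(2t+1)(s-d)=(y'-z)+(t+1)(s-d).
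\]
Expanding the squares gives
\begin{align}
\|\omega'\|^2-\|\zeta_t\|^2&=(2t+1)\big(2\scal{y'-z}{s-d}+\|s-d\|^2\big)\notag\\
&=(2t+1)\big(\|y-z\|^2-\|y'-z\|^2\big).\label{e:linstep}
\end{align}
In case (a), $\omega_{t+1}$ is the mean of the $2t+1$ vectors $\omega'$ that correspond
to $y=\Phi_t^j(y_t)$, $0\leq j\leq2t$, and the right sides of \eqref{e:linstep}
telescope. In case (b), $\omega_{t+1}=\omega'$ for $y=y'=\bar y_t$. In both cases,
convexity of $\|\cdot\|^2$ and \eqref{e:proxstep} yield
\[
\|\omega_{t+1}\|^2+\|y_{t+1}-z\|^2\leq\|\omega_t\|^2+\|y_t-z\|^2-4t\pi_t .
\]
Since $\|\omega_1\|^2+\|y_1-z\|^2=\|Rz\|^2+\|z\|^2=2\|z\|^2$, the claim follows by
summation and the first part of \eqref{e:proxstep}.
\end{proof}

\begin{theorem}\label{t:upper}
The following hold:
\begin{enumerate}
\item For $T\in\NN$, computing $g_T$ takes $T$ proximal steps and at most
$\min\{T^2-1,(T-1)(m-1)\}$ applications of $R$.
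\item If $z$ is a classical cycle, then $\|g_T-d\|\leq\sqrt2\,\|z\|/T$ and
$\|Qg_T-e\|\leq m\|z\|/(\sqrt2\,T)$.
\item Whether or not classical cycles exist, $g_T\to d$ and $Qg_T\to e$ in norm.
\end{enumerate}
\end{theorem}

\begin{proof}
1: Passing from $v_t$ to $w_{t+1}$ takes $\min\{2t+1,m-1\}$ applications of $R$. Sum
over $t<T$.

2: By \eqref{e:classical} and monotonicity of $\partial f$, every $\pi_t$ is
nonnegative. Apply Lemma~\ref{l:energy}, and use $Qg_T-e=Q(g_T-d)$.

3: For $u\in\dom f$ set
\[
z=e+Au,\qquad\delta=\|u-z\|=\|P_Yu-e\|,\qquad\eta=f(u)+f^*(d)-\scal{u}{d}\geq0 .
\]
Then $z$ is a phantom cycle. Adding $\scal{x_t-u}{g_t}\geq f(x_t)-f(u)$ to
$-\scal{x_t-u}{d}\geq\scal{u}{d}-f(x_t)-f^*(d)$ gives $\scal{x_t-u}{g_t-d}\geq-\eta$.
Hence $\pi_t\geq-\eta-\delta\|g_t-d\|$. With $\mu=\max_{t\leq T}t\|g_t-d\|$,
Lemma~\ref{l:energy} yields $\mu^2\leq2\|z\|^2+2T^2\eta+4T\delta\mu$. Therefore
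\[
\|g_T-d\|\leq\frac{\mu}{T}\leq\frac{\sqrt2\,\|z\|}{T}+\sqrt{2\eta}+4\delta .
\]
It remains to make $\eta$ and $\delta$ small. The function $f\Box\iota_{Y^\perp}$ is
convex and majorizes $\scal{\cdot}{d}-f^*(d)$, so $\closu(f\Box\iota_{Y^\perp})(e)$ is its
lower limit at $e$. By \eqref{e:FY} there are $u_j\in\dom f$ with $P_Yu_j\to e$ and
$f(u_j)\to\scal{e}{d}-f^*(d)$. As $d\in Y$, also $\scal{u_j}{d}\to\scal{e}{d}$. Thus
$\eta$ and $\delta$ tend to $0$ along $(u_j)$.
\end{proof}

\begin{corollary}\label{c:upper}
For all $k,N\in\NN$ there are deterministic $(k,N)$-methods whose outputs $\hat d$ and
$\hat e$ satisfy, on all of $\mathcal P(X,m,D)$,
\[
\|\hat d-d\|\leq3D/\tau\qquad\text{and}\qquad
\|\hat e-e\|\leq\sqrt2\,D\min\{1,m/\tau\}.
\]
\end{corollary}

\begin{proof}
Let $T=\lfloor\tau\rfloor\geq\tau/2$. Then $T\leq k$ and $T\min\{T,m\}\leq N$, so we may
take $\hat d=g_T$. If $T\geq m$, take $\hat e=Qg_T$, which needs at most $T(m-1)\leq N$
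applications of $R$ in total. Otherwise $\tau<m$, and $\hat e=0$ suffices by
\eqref{e:classical}.
\end{proof}

\section{A chain of affine subspaces: cycle and gap vector}\label{s:chain}

Fix $h\in\NN$ and set
\[
L=2h+1,\qquad n=\lceil m/7\rceil,\qquad\theta=\frac{\pi}{\max\{n,2\}},\qquad
\rho=\cos^n\theta,\qquad\kappa=\frac{1-\rho}{1+\rho}.
\]
By Bernoulli's inequality, $0<\kappa\leq1-\rho\leq n\theta^2/2\leq5/n$. For
$1\leq j\leq L$ put $q_j=(L-j)\kappa$ and $p_j=q_j+1$. The largest of these numbers is
\begin{equation}\label{e:p}
p:=p_1=1+2h\kappa\leq70\,\frac{m+h}{m}.
\end{equation}

We have $6n-4\leq m$: this is clear for $m\leq7$, and for $m\geq8$ it follows from
$n\leq(m+6)/7$. View the \emph{positions} $1,\ldots,m$ as points on a circle. The two arcs
\[
I_0=\{1,\ldots,2n-1\}\qquad\text{and}\qquad I_1=\{3n-1,\ldots,5n-3\}
\]
have $2n-1$ positions each, and their cyclic distance is $n$. Write $I_j$ for
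$I_{j\bmod2}$.

Let $a_1,\ldots,a_L,b_1,\ldots,b_{L-1}$ be orthonormal vectors in $H$. Set
$u_j=(a_j-a_{j+1})/\sqrt2$ and
\[
E_0=\{0\},\qquad E_j=\spa\{a_1,\ldots,a_j,b_1,\ldots,b_{j-1}\}\quad(1\leq j\leq L).
\]

\begin{definition}\label{d:chain}
The \emph{links} $0,1,\ldots,L$ are the following ordered lists of hyperplanes in $H$.
\begin{itemize}
\item Link $0$ is the single hyperplane $\menge{x}{\scal{x}{a_1}=p}$.
\item For $0<j<L$, link $j$ consists of $\{\nu_{j,1}\}^\perp,\ldots,\{\nu_{j,n}\}^\perp$,
where $\nu_{j,l}=\sin(l\theta)u_j-\cos(l\theta)b_j$.
\item Link $L$ is the single hyperplane $\{a_L\}^\perp$.
\end{itemize}
A \emph{placement} assigns the hyperplanes of each link $j$, in their order, to strictly
increasing positions in $I_j$. Let $C_i$ be the intersection of the hyperplanes at
position $i$, with $C_i=H$ if there are none. We call $(C_1,\ldots,C_m)$ a \emph{chain}.
\end{definition}

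The normals of link $j$ lie in the \emph{block} $B_j$, where $B_0=\RR a_1$, $B_L=\RR a_L$,
and $B_j=\spa\{a_j,a_{j+1},b_j\}$ otherwise. Blocks of equal parity are mutually
orthogonal. So the unit normals at any one position are orthonormal, and
\begin{equation}\label{e:proj}
P_{C_i}x=x-\sum\big(\scal{x}{\nu}-\lambda\big)\nu ,
\end{equation}
where the sum runs over the hyperplanes $\menge{x}{\scal{x}{\nu}=\lambda}$ at position
$i$. In particular, links of equal parity act independently, each on its own block. We
write $P_{C_i}=c_i+P_{U_i}$, where $U_i=C_i-C_i$. Here $c_i=pa_1$ at the position of link
$0$, and $c_i=0$ elsewhere.

\begin{lemma}\label{l:link}
Let $0<j<L$. Successive projection onto the hyperplanes of link $j$ maps
$p_ja_j+q_{j+1}a_{j+1}$ to $q_ja_j+p_{j+1}a_{j+1}$. The squared lengths of the $n$ steps
add up to $2\kappa$.
\end{lemma}

\begin{proof}
All $n$ projections fix $a_j+a_{j+1}$. By induction, the first $l$ of them send $u_j$ to
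$\cos^l\theta\,\big(\cos(l\theta)u_j+\sin(l\theta)b_j\big)$. For $l=n$ this equals
$-\rho u_j$; note that $\rho=0$ when $n\leq2$. The two vectors in the statement have the
same component along $a_j+a_{j+1}$. Their coefficients along $u_j$ are
$(1+\kappa)/\sqrt2$ and $-(1-\kappa)/\sqrt2=-\rho(1+\kappa)/\sqrt2$. This proves the first
claim. By Pythagoras, the squared steps add up to the loss in squared norm, which is
$\frac12(1+\kappa)^2-\frac12(1-\kappa)^2=2\kappa$.
\end{proof}

The next result shows that much of $d$ and $e$ lies in the far half of the chain.

\begin{proposition}\label{p:chain}
Let $R$ be the right shift on $H^m$ and set $r_0=p\sqrt L$. For every placement,
$f=\iota_{C_1\times\cdots\times C_m}$ has a classical cycle $z\in E_L^m$ with
$\max_i\|z_i\|\leq r_0$. Furthermore,
\begin{equation}\label{e:far}
\dist(d,E_h^m)\geq\frac{\sqrt m\,r_0}{15\sqrt{h(h+m)}},\qquad
\dist(e,E_h^m)\geq\frac{\sqrt m\,r_0}{400}\cdot\frac{m}{m+h},
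\end{equation}
and $\dist(d,E_h^m)\geq\|d\|/\sqrt2$.
\end{proposition}

\begin{proof}
Consider
\[
x^0=\sum_{j\text{ even}}p_ja_j+\sum_{j\text{ odd}}q_ja_j,\qquad
x^1=\sum_{j\text{ even}}q_ja_j+\sum_{j\text{ odd}}p_ja_j .
\]
Link $0$ sends $q_1a_1$ to $p_1a_1$, and link $L$ sends $p_La_L=a_L$ to $q_La_L=0$. Each
of these steps has length one. Together with Lemma~\ref{l:link}, this shows that the
even links carry $x^0$ to $x^1$ and that the odd links carry $x^1$ to $x^0$. Thus
$z_0=x^0$, $z_i=P_{C_i}z_{i-1}$ defines a cycle, with
\begin{equation}\label{e:rest}
z_i=x^1\quad(2n-1\leq i\leq3n-2),\qquad z_i=x^0\quad(5n-3\leq i\leq m).
\end{equation}
The links $j\geq1$ do not increase the norm of the component in their block, and link
$0$ keeps its coordinate in $[0,p]$. The blocks of either parity contain each $a_j$
exactly once. Hence $\|z_i\|^2\leq Lp^2$.

By \eqref{e:proj}, $d_i=z_{i-1}-z_i$ is, up to sign, the orthogonal sum of the steps made
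by the links at position $i$. So $\|d\|^2=2+2\kappa(L-1)=2p$. The normals of the links
$h+1,\ldots,L$ are orthogonal to $E_h$, and Bessel's inequality gives
\[
\dist^2(d,E_h^m)\geq2\kappa h+1=p=\frac{r_0^2}{Lp}.
\]
Since $Lp\leq210\,h(h+m)/m$ by \eqref{e:p}, both claims about $d$ follow.

By \eqref{e:classical}, $e_i=z_i-\bar z$, where $\bar z$ is the mean of the $z_i$. By
\eqref{e:rest}, the coordinate $\scal{z_i}{a_j}$ takes each of the values $q_j$ and $q_j+1$
at least $n$ times. Hence $\sum_i\scal{e_i}{a_j}^2\geq n/2$. Summing over the
$h+1\geq L/2$ indices $j>h$, we obtain
\[
\dist^2(e,E_h^m)\geq\frac{nL}{4}\geq\frac{m\,r_0^2}{28p^2}.
\]
Now use \eqref{e:p} and $70\sqrt{28}<400$.
\end{proof}

Multiplying all the sets by a positive scalar multiplies $z$, $d$, $e$ and the $c_i$ by
that scalar, and leaves the $U_i$ unchanged. We may therefore give $r_0$ any positive
value in Proposition~\ref{p:chain}.

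We next show that the far half takes long to reach. A round of projections advances by
at most one link, and so do $n$ applications of $R$ or $R^*$, even if projections are free.

\begin{lemma}\label{l:flag}
Let $R$ be the right shift on $H^m$, $U=U_1\times\cdots\times U_m$ and
$c=(c_1,\ldots,c_m)$. Then the following hold:
\begin{enumerate}
\item For $0\leq j<L$ and every $i$ we have $P_{U_i}E_j\subseteq E_{j+1}$. If
$i\notin I_j$, then $P_{U_i}E_j\subseteq E_j$.
\item If $N<hn$, then there are $P_U$-invariant subspaces
$F_0\subseteq\cdots\subseteq F_N\subseteq E_h^m$ such that $c\in F_0$ and
$RF_{t-1}+R^*F_{t-1}\subseteq F_t$ for $1\leq t\leq N$.
\end{enumerate}
\end{lemma}

\begin{proof}
1: The normals of the links before $j$ lie in $E_j$, and those of the links after $j$ are
orthogonal to $E_j$. The normals of link $j$ lie in $E_{j+1}$ and occur only at positions
in $I_j$. Apply \eqref{e:proj}.

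2: Write $t=(j-1)n+s$ with $1\leq j\leq h$ and $0\leq s<n$. Let $F_t$ consist of all
$x\in H^m$ such that $x_i\in E_j$ when $i$ is within cyclic distance $s$ of $I_{j-1}$, and
$x_i\in E_{j-1}$ otherwise. Then $c\in F_0$ and $F_t\subseteq E_h^m$. The $i$th factor of
$F_t$ is $E_j$ for $i\in I_{j-1}$. It is $E_{j-1}$ for $i\in I_j$, because the arcs are at
distance $n>s$. At all other positions $P_{U_i}=\Id$. So $F_t$ is $P_U$-invariant by
part~1. Finally, for $t<N$, the space $F_{t+1}$ contains $F_t$, $RF_t$ and $R^*F_t$. This is
clear if $s+1<n$, and otherwise it follows from $F_t\subseteq E_j^m\subseteq F_{t+1}$.
\end{proof}

\section{Lower bounds for gap vectors and phantom cycles}\label{s:lower}

\subsection{Random rotations}

We now turn nested subspaces into a bound for arbitrary methods. The use of rotational
invariance to reduce adaptive linear queries to Krylov spaces of Gaussian vectors is
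taken from Chewi et al.\ \cite{chewi}. We prove the version that we need.

Let $K$ be a Euclidean space, $U$ a subspace of $K$, and $\mathcal T$ a finite set of
linear operators on $K$. Let $F_0\subseteq\cdots\subseteq F_J$ be $P_U$-invariant subspaces
such that $TF_{t-1}\subseteq F_t$ for all $T\in\mathcal T$ and $1\leq t\leq J$. Given
$\beta\in\NN$, set $M=4\beta(J+1)\dim K$, fix a unit vector $\xi\in\RR^M$, and write
\[
\mathbf K=K\otimes\RR^M,\qquad\mathbf U=U\otimes\RR^M,\qquad
\mathbf P=P_U\otimes\Id,\qquad\mathbf T=T\otimes\Id .
\]
Let $G$ be Haar distributed on the compact group of those orthogonal operators on
$\mathbf K$ that commute with $\mathbf P$ and fix every vector of $F_0\otimes\xi$.

\begin{lemma}\label{l:rotation}
Consider a possibly randomized procedure that does not know $G$ and runs for $J$ rounds.
In each round it chooses $\beta$ vectors $x\in\mathbf K$ and receives $G\mathbf TG^{-1}x$
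for each of them and all $T\in\mathcal T$. It then returns
$\hat x_1,\ldots,\hat x_\beta\in\mathbf K$. Then, for all $v_1,\ldots,v_\beta\in K$,
\[
\EE\sum_{i=1}^\beta\|\hat x_i-G(v_i\otimes\xi)\|^2\geq
\frac12\sum_{i=1}^\beta\dist^2(v_i,F_J).
\]
\end{lemma}

\begin{proof}
We may condition on the random seed. Take $2\beta(J+1)$ independent standard Gaussian
vectors in $\mathbf K$. View them as $(\dim K)\times M$ matrices, and let
$\Xi\subseteq\RR^M$ be the span of all their rows. The law of $\Xi$ is rotation invariant
and $\dim\Xi\leq M/2$, so
\begin{equation}\label{e:half}
\EE\|P_{\Xi^\perp}\xi\|^2\geq\tfrac12 .
\end{equation}
The spaces $W_t=F_t\otimes\xi+K\otimes\Xi$ are increasing and $\mathbf P$-invariant. They
contain all the Gaussian vectors, and $\mathbf TW_{t-1}\subseteq W_t$.

We expose $G$ gradually while the procedure runs. At each moment $G$ has been exposed on
a $\mathbf P$-invariant subspace $V$, initially $F_0\otimes\xi$. Given the past, the
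restrictions of $G$ to $\mathbf U\cap V^\perp$ and $\mathbf U^\perp\cap V^\perp$ are
independent, uniformly distributed isometries onto $\mathbf U\cap(GV)^\perp$ and
$\mathbf U^\perp\cap(GV)^\perp$. By invariance of Haar measure, this description persists
if, for a vector $x\in\mathbf U\cup\mathbf U^\perp$ determined by the past, we expose $Gx$
and add $x$ to $V$, or expose $G^{-1}x$ and add $G^{-1}x$ to $V$. We may therefore generate
$G$ by drawing each exposed value from its conditional law, and the rest of $G$ at the end.

We draw preimages as follows. Let $x\in\mathbf U$ and $x'=P_{(GV)^\perp}x$. Then
$G^{-1}(x-x')\in V$ is already known. If $x'\neq0$, then $G^{-1}x'/\|x'\|$ must be uniform
on the unit sphere of $\mathbf U\cap V^\perp$. We obtain it by normalizing
$(\Id-P_V)\mathbf P\gamma$, where $\gamma$ is the next unused Gaussian vector. For
$x\in\mathbf U^\perp$ we use $\Id-\mathbf P$ in place of $\mathbf P$. In both cases,
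\begin{equation}\label{e:preimage}
G^{-1}x\in V+K\otimes\Xi .
\end{equation}

Suppose that $V\subseteq W_{t-1}$ before round $t$, as is true for $t=1$. For each of the
$\beta$ queries $x$, expose the preimages of $\mathbf Px$ and $x-\mathbf Px$. By
\eqref{e:preimage} we still have $V\subseteq W_{t-1}$, so that
$\mathbf TG^{-1}x\in W_t$. Then expose $G$ on the $\mathbf U$- and
$\mathbf U^\perp$-components of all vectors $\mathbf TG^{-1}x$. This determines the answers
and leaves $V\subseteq W_t$.

After round $J$, expose the preimages of the outputs in the same way. At most
$2\beta(J+1)$ Gaussian vectors have been used, and $G^{-1}\hat x_i\in W_J$. The orthogonal
projector $P_{F_J^\perp}\otimes P_{\Xi^\perp}$ annihilates $W_J$. Hence
\[
\|\hat x_i-G(v_i\otimes\xi)\|=\|G^{-1}\hat x_i-v_i\otimes\xi\|
\geq\dist(v_i,F_J)\,\|P_{\Xi^\perp}\xi\| .
\]
Square, sum over $i$, and use \eqref{e:half}.
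\end{proof}

\subsection{Sharpness of the upper bounds}

\begin{theorem}\label{t:lower}
There is an absolute constant $c_*>0$ with the following property. Let $m\geq2$,
$k,N\in\NN$ and $D>0$, and let $\sigma,\tau$ be given by \eqref{e:tau}. For each of the
two inequalities
\begin{equation}\label{e:lower}
\big(\EE\|\hat x-d\|^2\big)^{1/2}\geq\frac{c_*D}{\tau},\qquad\qquad
\big(\EE\|\hat x-e\|^2\big)^{1/2}\geq c_*D\min\Big\{1,\frac m\tau\Big\},
\end{equation}
there exist a Euclidean space $X$ and a random pair $(f,R)\in\mathcal P(X,m,D)$ such that
the output of every $(k,N)$-method satisfies that inequality. The function $f$ is the
indicator function of an affine subspace. Moreover:
\begin{enumerate}
\item If $\sigma\leq k$, then $f$ is not random, so it may be disclosed to the method.
\item If $k<\sigma$, then $R$ is the right shift, so it may be disclosed to the method.
\end{enumerate}
\end{theorem}

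\begin{proof}
We use chains in $H=E_L$, with any fixed placement, scaled so that $\sqrt m\,r_0=D$.
Their cycles have norm at most $D$. A superscript $\circ$ marks the right shift and the
vectors $z,d,e$ of the example before it is rotated.

1: Here $\tau=\sigma$. Take $h=\lfloor N/n\rfloor+1$, so that $N<hn$, and let $U$, $c$ and
$(F_t)$ be as in Lemma~\ref{l:flag}. Use the setting of Lemma~\ref{l:rotation} with
$K=H^m$, $\mathcal T=\{R^\circ,(R^\circ)^*\}$, $J=N$ and $\beta=1$. Define
\[
X=\mathbf K,\qquad f=\iota_{c\otimes\xi+\mathbf U},\qquad R=G(R^\circ\otimes\Id)G^{-1}.
\]
Then $R$ is an isometry and $R^m=\Id$. The map $\hprox_f=c\otimes\xi+\mathbf P$ commutes
with $G$, because $c\in F_0$. Hence $G(z^\circ\otimes\xi)$ is a classical cycle of norm at
most $D$, and \eqref{e:classical} gives $d=G(d^\circ\otimes\xi)$ and
$e=G(e^\circ\otimes\xi)$. Proximal calls carry no information about $G$. By
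Lemma~\ref{l:rotation}, the left sides of \eqref{e:lower} are at least
$\dist(d^\circ,F_N)/\sqrt2$ and $\dist(e^\circ,F_N)/\sqrt2$. Since $F_N\subseteq E_h^m$, we
can apply \eqref{e:far}.

We have $h\leq7N/m+1\leq8\sigma$, and therefore
$\dist(e^\circ,F_N)\geq\frac{D}{3600}\min\{1,m/\sigma\}$. If $m\leq3N$, then
$h\leq10N/m$, so $h(h+m)\leq100N^2/m^2+10N\leq110\sigma^2$. This gives
$\dist(d^\circ,F_N)\geq D/(160\sigma)$.

It remains to treat $d$ when $m>3N$, and then $m\geq2N+2$. Replace the chain by the sets
$C_1=\{\lambda\}$, $C_{N+2}=\{0\}$ and $C_i=\RR$ otherwise, in $H=\RR$, where
$\lambda=D/\sqrt{N+1}$. The cycle equals $\lambda$ at the positions $1,\ldots,N+1$ and $0$
elsewhere. So its norm is $D$, and $d^\circ_{N+2}=\lambda$. Let $F_t$ consist of the vectors
supported within cyclic distance $t$ of position $1$. These subspaces satisfy the
hypotheses of Lemma~\ref{l:rotation}, and $c=(\lambda,0,\ldots,0)\in F_0$, so the same
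construction applies. Position $N+2$ has cyclic distance $N+1$ from position $1$. Hence
$\dist(d^\circ,F_N)\geq\lambda\geq D/(\sqrt2\,\sigma)$.

2: Here $\tau=k$. Take $h=k+1$. By Lemma~\ref{l:flag}, we may use the setting of
Lemma~\ref{l:rotation} with $K=U=H$, $\mathcal T=\{P_{U_1},\ldots,P_{U_m}\}$,
$F_t=E_{t+1}$, $J=k$ and $\beta=m$. Let $R$ be the right shift on $X=\mathbf K^m$, and let
$f$ be the indicator function of the product of the sets
$G(c_i\otimes\xi+U_i\otimes\RR^M)$. Since $c_i\in F_0$,
\[
(\hprox_{\gamma f}x)_i=c_i\otimes\xi+G(P_{U_i}\otimes\Id)G^{-1}x_i .
\]
So one round in Lemma~\ref{l:rotation} answers one proximal call. The components of a
cycle, of $d$ and of $e$ are the images of those of $z^\circ$, $d^\circ$ and $e^\circ$ under
$v\mapsto G(v\otimes\xi)$. Thus the left sides of \eqref{e:lower} are at least
$\dist(d^\circ,E_h^m)/\sqrt2$ and $\dist(e^\circ,E_h^m)/\sqrt2$. By \eqref{e:far},
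$\dist(e^\circ,E_h^m)\geq\frac{D}{1200}\min\{1,m/k\}$.

For $d$, apply the same construction to a different list of sets. Take the chain
$(C_1,C_2)$ of order two, with $h=k+1$ and $r_0=D/\sqrt m$. Repeat this pair
$\lfloor m/2\rfloor\geq m/3$ times, and append $H$ if $m$ is odd. We still have
$P_{U_i}E_j\subseteq E_{j+1}$ and $c_i\in E_1$. Repeating the cycle of $(C_1,C_2)$ gives a
cycle of norm at most $D$, and its gap vector contains $\lfloor m/2\rfloor$ copies of the
gap vector of $(C_1,C_2)$. From \eqref{e:far} and $h(h+2)\leq8k^2$ we get
\[
\dist(d^\circ,E_h^m)\geq\sqrt{\frac m3}\cdot\frac{\sqrt2\,r_0}{15\sqrt{h(h+2)}}
\geq\frac{D}{52k}.
\]
In all cases $c_*=1/5100$ suffices.
\end{proof}

\begin{corollary}\label{c:table}
Let $0<\varepsilon<c_*$. Consider methods whose root mean square error is at most
$\varepsilon D$ on every pair in $\mathcal P(X,m,D)$. In the worst case over $X$, and up to
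absolute constants, each of the four numbers of calls in \eqref{e:table} is necessary,
however large the other budget is. The two numbers in each row are sufficient together.
\end{corollary}

\begin{proof}
For $T>0$, the inequality $\tau\geq T$ is equivalent to $k\geq T$ and
$N\geq\min\{T^2,mT\}$. For $d$, Theorem~\ref{t:lower} forces $\tau\geq c_*/\varepsilon$,
while $\tau\geq3/\varepsilon$ suffices by Corollary~\ref{c:upper}. For $e$, the
corresponding conditions are $\tau\geq c_*m/\varepsilon>m$ and
$\tau\geq\sqrt2\,m/\varepsilon$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item If step (a) is used for every $t$, then the proof of
$\|g_T-Sz\|\leq\sqrt2\,\|z\|/T$ works for any linear isometry $R$ and any classical cycle
$z$. So the error $3D/\min\{k,\sqrt N\}$ is attainable without finite order. By
Theorem~\ref{t:lower}, assuming $R^m=\Id$ gains at most a constant factor as long as
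$N\leq m^2$.
\item The bound on a classical cycle cannot be replaced by a bound on $\|d\|$. Indeed, by
the last claim of Proposition~\ref{p:chain}, the rotated chain in the first part of the
proof of Theorem~\ref{t:lower} forces $\EE\|\hat x-d\|^2\geq\|d\|^2/4$, however large $k$
and $N$ are.
\end{enumerate}
\end{remark}

\section{Classical cycles of projections}\label{s:sets}

We finally return to the setting of the geometry conjecture. Let $H$ be
infinite-dimensional, let $R$ be the right shift on $H^m$, and let
$f=f_1\oplus\cdots\oplus f_m$ with $f_i\in\Gamma_0(H)$. A \emph{single call} evaluates
$\hprox_{\gamma f_i}x$ for one freely chosen triple $(i,\gamma,x)$. A budget of $km$ single
calls is more flexible than $k$ calls to $\hprox_{\gamma f}$, because each call may use all
earlier answers. Theorem~\ref{t:lower} therefore does not apply to it.

Fix $r>0$, and consider all $(f_1,\ldots,f_m)$ that have a classical cycle with
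$\max_i\|z_i\|\leq r$. Let $\mathcal E_d(k)$ and $\mathcal E_e(k)$ be the infima of the
worst-case errors for $d$ and for $e$ on this class, taken over all \emph{deterministic}
methods that make at most $km$ single calls.

\begin{theorem}\label{t:sets}
For all $m\geq2$ and $k\in\NN$,
\begin{align*}
\frac{r}{170}\min\Big\{\frac1{\sqrt k},\frac{\sqrt m}{k}\Big\}&\leq\mathcal E_d(k)\leq
\sqrt2\,r\min\Big\{\frac1{\sqrt k},\frac{\sqrt m}{k}\Big\},\\
\frac{\sqrt m\,r}{3600}\min\Big\{1,\frac mk\Big\}&\leq\mathcal E_e(k)\leq
\sqrt m\,r\min\Big\{1,\frac mk\Big\}.
\end{align*}
The lower bounds hold already for indicator functions of closed affine subspaces.
Averaging the steps of $k$ sweeps of the cyclic proximal iteration, started at $0$, finds
$d$ within $r/\sqrt k$. This is optimal up to an absolute constant for $k\leq m$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $x_0=0$ and $x_l=\hprox_{f_i}x_{l-1}$, where $i\equiv l\pmod m$.
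Firm nonexpansiveness gives
\[
\|x_l-z_i\|^2+\|(x_{l-1}-x_l)-d_i\|^2\leq\|x_{l-1}-z_{i-1}\|^2 .
\]
Let $s^t\in H^m$ list the differences $x_{l-1}-x_l$ of sweep $t$. Summation yields
$\sum_{t\leq k}\|s^t-d\|^2\leq r^2$, so the mean of $s^1,\ldots,s^k$ is within $r/\sqrt k$
of $d$. The other upper bounds follow from Theorem~\ref{t:upper} with $T=k$, and from
$\|e\|\leq\|z\|\leq\sqrt m\,r$.

\emph{Lower bounds.} Fix a method, which we may assume makes exactly $km$ calls. Put
$h=\lfloor km/n\rfloor+1\leq8k$. We build a chain, scaled so that $r_0=r$, while the method
runs. As in Woodworth and Srebro \cite{WS}, each new link is put at positions which the
method has not just examined.

At the start, choose $a_1$ and place link $0$. Divide the calls into consecutive phases
$1,\ldots,h-1$ of $n$ calls each, followed by a phase $h$ of at most $n-1$ calls. When
phase $j$ begins, the vectors spanning $E_j$ and the positions of the links
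$0,\ldots,j-1$ have been fixed. Answer the first $n-1$ calls of this phase by
\eqref{e:proj}, using these links only.

When the $n$th call arrives, at least $n$ of the $2n-1$ positions in $I_j$ have not been
examined earlier in the phase. Place link $j$ at $n$ of these positions. Choose orthonormal
$a_{j+1},b_j$ orthogonal to $E_j$ and to all points queried so far, including the current
one. Answer the call using the links $0,\ldots,j$.

When the method has returned $\hat x\in H^m$, place link $h$ at positions not examined in
phase $h$, and place the later links arbitrarily. Choose the remaining orthonormal vectors
orthogonal to $E_h$, to all queries, and to all components of $\hat x$.

Every answer is correct for the completed chain. Indeed, a point queried in phase $j$ is
orthogonal to the normals of all links after $j$, and the hyperplanes of those links pass
through $0$. So these links contribute nothing to \eqref{e:proj}. Link $j$ is either
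absent from the examined position or was included in the answer.

Now $d,e\in E_L^m$, while $\hat x$ is orthogonal to $(E_L\cap E_h^\perp)^m$. Therefore
$\|\hat x-d\|\geq\dist(d,E_h^m)$ and $\|\hat x-e\|\geq\dist(e,E_h^m)$.
Proposition~\ref{p:chain} holds for every placement, so $h\leq8k$ gives
\[
\|\hat x-d\|\geq\frac{r}{120}\sqrt{\frac{m}{k(k+m)}},\qquad
\|\hat x-e\|\geq\frac{\sqrt m\,r}{400}\cdot\frac{m}{m+8k}.
\]
The stated bounds follow from $k+m\leq2\max\{k,m\}$ and $m+8k\leq9\max\{k,m\}$.
\end{proof}

\begin{remark}
The placement in this proof depends on the method, and we make no claim about randomized
methods with single calls. In Theorems~\ref{t:lower} and~\ref{t:sets}, the dimension
spanned by the examples grows with the budget. We have not tried to optimize the constants.
\end{remark}

\end{document}
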